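# How Wide Must a State Representation for Diminishing Rewards Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a state's reward shrinks by a factor $\lambda$ at each visit, the value function loses its usual Bellman equation. Moskovitz et al. restore a recursion with the $\lambda$ representation ($\lambda$R), which uses one prediction per rewarded state. We ask how few predictions would do. We allow arbitrary nonlinear equations in $d$ one-step expectations per state, and require them to work for all transition dynamics.

With $k$ positively rewarded states and an unrewarded start, exact policy evaluation needs $d\ge k$, so the $\lambda$R is optimal. Approximate evaluation is governed by $K=\gamma(1-\lambda)/(1-\gamma)$, where $\gamma$ is the discount. If estimates may never exceed the true value, the best worst-case approximation factor, in expectation over random features, is exactly $1+K/d$. For equal rewards and $k\gg K\gg1$, the smallest fixed feature set accurate to a constant factor for every policy has size $\Theta(K\log(k/K))$. This falls to $O(\log K)$ if each evaluation may fail with small constant probability.

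Control is exponentially more demanding. For fixed $\lambda$ and $\gamma$ near one, there are tasks with $k=\Theta(1/(1-\gamma))$ on which guaranteeing a relative loss below $(1-\lambda)/20$ requires $d=2^{\Omega(k)}$.

## 1 Introduction

A bee may have a million flowers within reach, yet it empties only a few hundred on one trip. To judge a route, it needs to know how often the route returns to a flower it has already drained. Must it keep a separate prediction for every flower in the meadow?

Moskovitz, Hromadka, Touati, Borsa and Sahani [1] brought this kind of *diminishing marginal utility* (DMU) into reinforcement learning. They argue that the value function alone cannot close a Bellman recursion, and they introduce the $\lambda$R, which does. For large problems they propose $\lambda$-features ($\lambda$Fs), and for control they compose policies using their $\lambda$Rs. This leaves open the whole range between one prediction and one prediction per rewarded state.

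In this paper, we determine how far these constructions can be compressed. We measure a representation by its *width*, the number of one-step expectations its equations use at each state. From an unrewarded start, the $\lambda$R has the least possible width for exact evaluation (Section 3). For estimates that never exceed the true value, we find the exact worst-case trade-off between width and expected accuracy (Section 4). For equal rewards, we then show that suitably chosen $\lambda$Fs are optimal up to constants among fixed features, and that tolerating occasional failure saves exponentially (Section 4.1). Finally, we construct tasks on which guaranteed near-optimal control needs exponentially greater width than exact evaluation (Section 5). With ordinary rewards, both problems have width one.

## 2 Preliminaries

**Diminishing Rewards.** A *task* consists of a finite state space $\mathcal S$, a start state $s_0$, initial rewards $r\ge0$, a discount $\gamma\in(0,1)$ and a rate $\lambda\in[0,1)$. States with positive reward are *patches*, and $k$ is their number. A stationary policy induces a transition matrix $P$, with value

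$$V_P(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\lambda^{N_t}\,r(X_t)\ \Big|\ X_0=s\Big].$$

Here $N_t$ counts the visits to $X_t$ before time $t$, and $0^0=1$. We write

$$H=\frac1{1-\gamma},\qquad K=\frac{\gamma(1-\lambda)}{1-\gamma}.$$

Roughly, $K$ is the number of patches that can be exhausted within the horizon. The *uniform task* has $k$ patches of reward one and a single further state $s_0$ of reward zero.

**Value Decomposition.** The successor representation [2] is $M=(I-\gamma P)^{-1}$. The successor feature (SF) of $\phi:\mathcal S\to[0,1]$ is $M\phi$ [3]. The $\lambda$F of $\phi$ [1] is the solution of

$$\psi(s)=\phi(s)+\gamma\big(1-(1-\lambda)\phi(s)\big)(P\psi)(s).\tag{2.1}$$

Taking $\phi$ to be the indicator of a state $x$ gives the column $\Phi(\cdot,x)$ of the $\lambda$R, and $V_P=\Phi r$.

## 3 Bellman Systems

**Problem Statement.** A Bellman equation sees the dynamics only through one-step expectations. Since $|\mathcal S|$ expectations per state reveal $P$, a lower bound has to count them.

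**Definition 3.1 (Bellman system).** A *system of width $d$* is a set $\mathcal E$ of pairs of tables in $\mathbb R^{\mathcal S\times d}$, together with a readout $\hat V:\mathcal E\to\mathbb R^{\mathcal S}$. A table $\psi$ is a *solution for $P$* if $(\psi,P\psi)\in\mathcal E$. The system may depend on the task but not on $P$, and it must have a solution for every stochastic matrix $P$.

We assume no linearity, continuity, contraction or uniqueness. The equations may couple different states, and the features may themselves be unknowns. Every function whose expectation is taken counts as a column of $\psi$.

**Exact Evaluation Is Expensive.** If $P'\psi=P\psi$, a solution for $P$ is also a solution for $P'$, with the same readout. This is the value equivalence of Grimm et al. [4]. Our lower bounds construct equivalent, or nearly equivalent, dynamics whose diminishing values differ.

**Theorem 3.1 (Exact width).** *Suppose $r(s_0)=0$. If a system outputs $V_P(s_0)$ at every solution for every $P$, its width is at least $k$. The $k$ rewarded columns of the $\lambda$R attain this bound.*

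Thus all $k$ predictions are needed even for one known reward vector and one start state. Proofs of all theorems are in Appendix B.

## 4 Compressing the $\lambda$ Representation

**A Representation of Any Width.** A renewal argument (Appendix A) shows that $V_P$ is the ordinary value function of the reward

$$\frac{r(s)}{\lambda+(1-\lambda)M(s,s)}.$$

It therefore suffices to estimate how often each state returns to itself. Give each state an independent uniform colour $c(s)\in\{1,\dots,d\}$, and treat every visit to the same colour as a return:

$$\begin{aligned}\psi_j(s)&=\mathbb 1[c(s)=j]+\gamma(P\psi_j)(s)\qquad(1\le j<d),\\ \hat V(s)&=\frac{r(s)}{\lambda+(1-\lambda)\psi_{c(s)}(s)}+\gamma(P\hat V)(s).\end{aligned}\tag{4.1}$$

Here $\psi_d$ abbreviates $H-\sum_{j<d}\psi_j$. The system has width $d$ and a unique solution. Its first $d-1$ equations are ordinary SFs, which depend on neither $r$ nor $\lambda$.

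Call a system *safe* if $\hat V(s_0)\le V_P(s_0)$ at every solution for every $P$.

**Theorem 4.1 (Width and accuracy).**

1. *In every task, (4.1) is safe for every colouring. For every $P$ and $s$,*
$$\mathbb E_c\,\hat V(s)\ge\frac{V_P(s)}{1+K/d}.$$
2. *In the uniform task with $k\ge d$, let $P$ move from every state to a uniformly random patch. Every solution for $P$ of every safe system of width $d$ satisfies*
$$\hat V(s_0)\le\frac{1+K/k}{1+K/d}\,V_P(s_0).$$

Part 2 concerns a single matrix $P$, so it also applies to any random choice among safe systems. Letting $k\to\infty$ shows that **the optimal worst-case factor is exactly $1+K/d$**, for every $d$, $\gamma$ and $\lambda$.

Moskovitz et al. suggest choosing base features whose span contains the reward. This condition is not enough under DMU. In the uniform task the single feature $\phi=r$ satisfies it, yet its $\lambda$F can be wrong by a factor approaching $1+K$.

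### 4.1 Large State Spaces

**Fixed Features.** An agent that searches over policies may find one for which its colouring is poor. We therefore also consider systems that are *$\rho$-accurate*, meaning that

$$V_P(s_0)/\rho\le\hat V(s_0)\le V_P(s_0)$$

at every solution for every $P$. Two classes are of particular interest.

- A *feature system* has equations $\psi_j(s)=b_j(s)+\gamma a_j(s)(P\psi_j)(s)$, with $|a_j|\le1$ and an arbitrary readout. This includes SFs and $\lambda$Fs.
- A *$B$-stable system* has equations $\psi(s)=F_s((P\psi)(s))$. In a common norm on $\mathbb R^d$, each $F_s$ is $\gamma$-Lipschitz, $\|F_s(0)\|\le B$, and $\hat V(s_0)$ is a 1-Lipschitz function of $\psi(s_0)$. The maps may be nonlinear.

**Theorem 4.2 (One representation for all policies).** *Consider the uniform task with $\rho>1$, $K\ge16\rho$ and $k\ge8K$.*

1. *There is a $\rho$-accurate, 1-stable system of $O_\rho(K\log(k/K))$ $\lambda$Fs, with binary base features and a linear readout.*
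2. *Every $\rho$-accurate feature system has*
$$d\ge\frac{K\ln(k/(4K))}{128\rho\ln(1+64\rho)}.$$
3. *Every $\rho$-accurate $B$-stable system satisfies the same bound with $\ln(1+64\rho BH)$ in place of $\ln(1+64\rho)$.*

For fixed $\rho$, the optimal number of features is therefore $\Theta(K\log(k/K))$. Nonlinear stable systems can save at most a factor of order $\log(2+BH)$.

**Random Features.** The bounds above require a guarantee that always holds. Allowing a small chance of failure reduces the dependence on $K$ exponentially.

**Theorem 4.3 (One policy at a time).** *Let $\omega$ be the ratio of the largest to the smallest positive reward, and let $\varepsilon,\delta\in(0,1)$. There is a random choice, independent of $P$, of*

$$d=O\Big(\frac1{\varepsilon^2\delta}\log\frac{\omega(2+K)}{\varepsilon}\Big)$$

*binary base features and linear readout weights with the following property. For each fixed $P$ and $s$, the resulting $\lambda$F estimate satisfies $|\hat V(s)-V_P(s)|\le\varepsilon V_P(s)$ with probability at least $1-\delta$.*

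This construction uses recursion (2.1) unchanged, and its width does not depend on the number of states.

## 5 Policy Learning and Composition under DMU

For control, a task also specifies the actions available at each state. A *control system* is defined as in Definition 3.1, with two changes. It sees the backups $\sum_{s'}p(s'\mid s,a)\psi(s')$ for all state-action pairs, and its readout is a policy, which may be randomized and history-dependent. It must have a solution for every transition kernel $p$.

For ordinary rewards, the Bellman optimality equation is a control system of width one whose solution gives an optimal policy. Under DMU, control can need far more width than evaluation.

**Theorem 5.1 (Control).** *Fix $\lambda\in[0,1)$. For every $\gamma$ sufficiently close to one, there is a task with $k=\Theta(H)$ unit patches and $2^{\Theta(k)}$ states and actions with the following property. For every control system of width $d\le e^{H/7500}$, some kernel has a solution whose policy earns at most a fraction*

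$$1-\frac{1-\lambda}{20}$$

*of the optimal value from $s_0$.*

Width $|\mathcal S|$ reveals the kernel and so permits optimal control. On these tasks, near-optimal control thus has width $2^{\Theta(k)}$, while exact evaluation has width $k$.

**Policy Composition.** The method of [1] stores the $\lambda$Rs of a library of policies. It applies generalized policy improvement (GPI), refreshing the reward vector after every step. With $L$ policies this is a control system of width $Lk$, plus the width of any Bellman equations used to select the library. By Theorem 5.1, no such method of subexponential total width can guarantee near-optimality.

## 6 Conclusion

**Limitations.** Our lower bounds concern systems that handle arbitrary dynamics, and the hard instances have states with many successors. A known sparse transition graph may permit less width. Width counts exact expectations and does not measure sample cost. We do not prove that Theorem 4.3 is optimal. Theorem 5.1 gives only a constant-factor loss, and it does not cover randomized systems that may occasionally fail.

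We have shown that the $\lambda$R is optimal for exact evaluation from an unrewarded start. For safe approximation, the relevant quantity is the number of patches an agent can exhaust, and $d$ predictions give a worst-case factor of exactly $1+K/d$. Guaranteed near-optimal control can require exponentially more predictions than exact evaluation.

## References

[1] T. Moskovitz, S. Hromadka, A. Touati, D. Borsa, M. Sahani. A state representation for diminishing rewards. arXiv:2309.03710, 2023.

[2] P. Dayan. Improving generalization for temporal difference learning: the successor representation. *Neural Computation*, 1993.

[3] A. Barreto et al. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.

[4] C. Grimm, A. Barreto, S. Singh, D. Silver. The value equivalence principle for model-based reinforcement learning. *NeurIPS*, 2020.

[5] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

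[6] M. Rowland et al. Statistics and samples in distributional reinforcement learning. *ICML*, 2019.

[7] A. Marthe, A. Garivier, C. Vernade. Beyond average return in Markov decision processes. *NeurIPS*, 2023.

[8] M. Prajapat, M. Mutný, M. Zeilinger, A. Krause. Submodular reinforcement learning. *ICLR*, 2024.

[9] L. Rohwedder, R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.

[10] G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 2005.

[11] P. Flajolet, G. N. Martin. Probabilistic counting algorithms for data base applications. *JCSS*, 1985.

[12] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *JCSS*, 1997.

[13] E. Cohen. HyperLogLog hyperextended: sketches for concave sublinear frequency statistics. *KDD*, 2017.

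[14] J. Farebrother et al. Proto-value networks: scaling representation learning with auxiliary tasks. *ICLR*, 2023.

[15] K. Do Ba, P. Indyk, E. Price, D. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.

[16] J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.*, 1993.

[17] L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.*, 2009.

# Appendix

## A Derivation of the Value Formulas

**Lemma A.1 (Renewal).** *For all states $s$ and $x$,*
$$\Phi(s,x)=\frac{M(s,x)}{\lambda+(1-\lambda)M(x,x)}.$$

*Proof.* Let $F$ be the expected discount at the first visit to $x$ from $s$. Let $\theta<1$ be the expected discount at the first return to $x$ from $x$. By the strong Markov property, the $j$th visit has expected discount $F\theta^{j-1}$. Hence
$$M(s,x)=\frac F{1-\theta},\qquad M(x,x)=\frac1{1-\theta},\qquad\Phi(s,x)=\frac F{1-\lambda\theta}.$$
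Substitution gives the claim. ∎

For a distribution $p$, let $P_p$ be the matrix with every row equal to $p$. Its successor representation is $M(s,x)=\mathbb 1[s=x]+\gamma Hp_x$. If $r(s_0)=0$, Lemma A.1 gives

$$V_{P_p}(s_0)=\gamma H\,G(p),\qquad G(p)=\sum_xr(x)g(p_x),\qquad g(a)=\frac a{1+Ka}.\tag{A.1}$$

On $[0,\infty)$, the function $g$ is increasing, strictly concave and 1-Lipschitz, with $g(0)=0$ and $g\le1/K$.

For a second formula, run the chain from $s$ and stop after each visit with probability $1-\gamma$. Independently *mark* each visit with probability $1-\lambda$. Let $R$ be the set of patches with a marked visit, and put $r(R)=\sum_{x\in R}r(x)$.

**Lemma A.2 (Marking).** *Let $\psi_A$ be the $\lambda$F of the indicator of a set $A$ of patches. Then*
$$(1-\lambda)V_P(s)=\mathbb E\,r(R),\qquad(1-\lambda)\psi_A(s)=\Pr(R\cap A\ne\emptyset).$$
*Given the history through any visit, the number of later marked visits is geometric on $\{0,1,\dots\}$ with mean $K$.*

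*Proof.* Condition on the unstopped trajectory. Visit $t$ takes place and is the first marked visit to its state with probability $\gamma^t\lambda^{N_t}(1-\lambda)$. This gives the first identity.

Conditioning on the first step shows that $\Pr(R\cap A\ne\emptyset)/(1-\lambda)$ solves (2.1), whose solution is unique. This gives the second.

The number of later visits is geometric with mean $\gamma H$. Independent marking gives a geometric variable with mean $(1-\lambda)\gamma H=K$. ∎

## B Theoretical Analysis

### B.1 Proof of Theorem 3.1

Let $p$ be uniform on $\mathcal S$, and let $\psi$ be a solution for $P_p$. If $d<k$, there is a nonzero vector $v$, indexed by patches, with
$$\sum_xv_x\big(\psi(x)-\psi(s_0)\big)=0.$$
Extend $v$ by $v_{s_0}=-\sum_xv_x$, and by zero elsewhere.

For small $|\tau|$, the vector $p+\tau v$ is a distribution with the same mean of $\psi$ as $p$. So $\psi$ remains a solution, with the same readout. But $\tau\mapsto G(p+\tau v)$ is strictly concave and hence not constant. By (A.1), this contradicts exactness.

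The upper bound follows from (2.1) and $V_P=\Phi r$. ∎

### B.2 Proof of Theorem 4.1

*Part 1.* The rows of $M$ sum to $H$. Therefore $\psi_j(x)=\sum_{y:c(y)=j}M(x,y)$ for every $j\le d$. Put
$$D_x=\lambda+(1-\lambda)M(x,x),\qquad\hat D_x=\lambda+(1-\lambda)\psi_{c(x)}(x).$$
Then $\hat D_x\ge D_x\ge1$, and
$$V_P(s)=\sum_x\frac{M(s,x)r(x)}{D_x},\qquad\hat V(s)=\sum_x\frac{M(s,x)r(x)}{\hat D_x}.$$
This proves safety. Every other state shares the colour of $x$ with probability $1/d$, so
$$\mathbb E\hat D_x=D_x+\frac{(1-\lambda)(H-M(x,x))}d\le D_x+\frac Kd\le D_x\Big(1+\frac Kd\Big).$$
Applying Jensen's inequality to $1/\hat D_x$ finishes the proof.

*Part 2.* Let $\psi$ be a solution. Minimize $\sum_xq_x$ over nonnegative vectors on the patches, subject to
$$\sum_xq_x\big(\psi(x)-\psi(s_0)\big)=\frac1k\sum_x\big(\psi(x)-\psi(s_0)\big).$$
This linear program has $d$ equality constraints and is bounded below. The uniform vector is feasible. Hence an optimal basic solution has at most $d$ nonzero entries and total mass at most one. Put the remaining mass on $s_0$.

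Now $P_q\psi=P\psi$, so safety gives $\hat V(s_0)\le\gamma HG(q)$. By concavity and monotonicity,
$$G(q)\le d\,g(1/d)=\frac1{1+K/d}.$$
Since $V_P(s_0)=\gamma H/(1+K/k)$, the result follows. ∎

### B.3 Proof of Theorem 4.2

*Part 1.* We use the standard existence theorem for lossless expanders; see [5]. For $1\le h\le k/2$ and $\varepsilon\in(0,1)$, there is a bipartite graph with $k$ left vertices of a common degree $\Delta$ and $O(h\log(k/h)/\varepsilon^2)$ right vertices. In this graph, every set $X$ of at most $h$ left vertices has a neighbourhood of size $|\Gamma(X)|\ge(1-\varepsilon)\Delta|X|$.

Take $\varepsilon=(\rho-1)/(\rho+1)$ and $h=\lceil K/\varepsilon\rceil$. If $h>k/2$, use a perfect matching instead, which has $k<2h$ right vertices.

Identify the left vertices with the patches. Let feature $j$ indicate the neighbours of right vertex $j$, and set $\hat V=\Delta^{-1}\sum_j\psi_j$. This system is 1-stable in the norm $\|\cdot\|_1/\Delta$. By Lemma A.2, $(1-\lambda)\hat V=\mathbb E|\Gamma(R)|/\Delta$, and expansion gives
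$$(1-\varepsilon)\min(|R|,h)\le|\Gamma(R)|/\Delta\le|R|.$$
Apply the last part of Lemma A.2 at the moment the $h$th distinct patch is marked. It gives
$$\mathbb E(|R|-h)_+\le K\Pr(|R|\ge h)\le\varepsilon\,\mathbb E\min(|R|,h).$$
Thus $V_P\ge\hat V\ge\frac{1-\varepsilon}{1+\varepsilon}V_P=V_P/\rho$.

For the lower bounds, set
$$h=\Big\lfloor\frac K{16\rho}\Big\rfloor\ge\frac K{32\rho},\qquad\eta=\frac1{32\rho}.$$
For an $h$-tuple $T$ of patches, let $u_T$ be its empirical distribution. Then $G(u_T)\le h/K\le1/(16\rho)$.

**Lemma B.1 (Mixtures).** *Partition the $k^h$ tuples into at most $J$ classes, where $\ln J\le\frac h2\ln\frac k{4K}$. Let $q$ be the average of $u_T$ over a largest class. Then $G(q)\ge1/4$.*

*Proof.* Draw $T$ uniformly from that class. Subadditivity and concavity of entropy give
$$h\ln k-\ln J\le\operatorname{Ent}(T)\le h\operatorname{Ent}(q).$$
Let $\alpha$ be the total mass of the patches with $q_x>1/K$. There are at most $K$ of them, so
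$$\operatorname{Ent}(q)\le\ln2+\alpha\ln K+(1-\alpha)\ln k.$$
Together these give
$$\alpha\ln\frac kK\le\ln2+\frac12\ln\frac k{4K}=\frac12\ln\frac kK.$$
The other patches therefore carry mass at least $1/2$, and each has $g(q_x)\ge q_x/2$. ∎

We also use the volume bound: in a normed space of dimension $D$, a ball of radius $a$ can be covered by at most $(1+2a/\eta)^D$ balls of radius $\eta$.

*Part 2.* Under $P_p$, the mean of $\psi_j$ is $\langle p,b_j\rangle/(1-\gamma\langle p,a_j\rangle)$. Thus the solution, its backup and the readout depend on $p$ only through the linear map
$$z(p)=(\langle p,a_j\rangle,\langle p,b_j\rangle)_{j\le d}\in\mathbb R^{2d}.$$
Let $C$ be the image under $z$ of the distributions on patches. Give the span of $C-C$ the norm whose unit ball is $C-C$. Since $C$ lies in a translate of this ball, it is covered by at most $J=(1+64\rho)^{2d}$ balls of radius $\eta$. Assign each tuple $T$ to a ball containing $z(u_T)$.

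If the claimed bound fails, Lemma B.1 applies. Take its mixture $q$ and any $T$ in the same class. Both $z(q)$ and $z(u_T)$ lie in one ball, so
$$z(u_T)-z(q)=2\eta\big(z(v)-z(w)\big)$$
for some distributions $v,w$ on patches. The distributions
$$p=\frac{u_T+2\eta w}{1+2\eta},\qquad p'=\frac{q+2\eta v}{1+2\eta}$$
then have the same readout. However,
$$G(p)\le G(u_T)+2\eta\le\frac1{8\rho},\qquad G(p')\ge\frac{G(q)}{1+2\eta}>\frac18.$$
This contradicts $\rho$-accuracy.

*Part 3.* Under $P_p$, the mean $\bar\psi_p$ of the solution is the unique fixed point of the contraction $F_p=\sum_sp_sF_s$. It satisfies $\|\bar\psi_p\|\le BH$. Cover this ball by at most $J=(1+64\rho BH)^d$ balls of radius $\eta$, and classify tuples by the position of $\bar\psi_{u_T}$.

If the claimed bound fails, Lemma B.1 again supplies a class and its mixture $q$. Let $o$ be the centre of the corresponding ball. The map $F_q$ is the average of $F_{u_T}$ over the class. Hence
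$$\|\bar\psi_q-o\|\le\operatorname*{avg}_T\big\|F_{u_T}(\bar\psi_q)-F_{u_T}(\bar\psi_{u_T})\big\|+\eta\le\gamma\big(\|\bar\psi_q-o\|+\eta\big)+\eta.$$
It follows that $\|\bar\psi_q-o\|\le2\eta H$, and so $\|\bar\psi_q-\bar\psi_{u_T}\|\le3\eta H$ for each $T$ in the class.

The two readouts at $s_0$ therefore differ by at most $3\gamma H/(32\rho)$. Accuracy requires a difference of at least
$$\gamma H\big(G(q)/\rho-G(u_T)\big)\ge\frac{3\gamma H}{16\rho},$$
which is a contradiction. ∎

### B.4 Proof of Theorem 4.3

Scale the positive rewards into $[1,\omega]$. Define
$$\kappa=\int_0^\infty(1-e^{-1/v})^3\,dv,\qquad u_0=\frac\varepsilon{16},\qquad u_1=\sqrt{\frac{48\omega^3(1+K)^3}\varepsilon},\qquad\Lambda=\ln\frac{u_1}{u_0}.$$
The constant $\kappa$ is finite, and $\kappa\ge(1-1/e)^3>1/4$.

Draw $u\in[u_0,u_1]$ with density $1/(\Lambda u)$. Given $u$, draw independent sets $A_1,A_2,A_3$, each containing patch $x$ independently with probability $1-e^{-r(x)/u}$. Put
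$$Z(R)=\frac{\Lambda u}\kappa\,\mathbb 1[R\text{ meets all three sets}].$$
Let $W=\mathbb E_RZ(R)/(1-\lambda)$, where the expectation is over the trajectory only. By inclusion-exclusion and Lemma A.2,
$$W=\frac{\Lambda u}\kappa\sum_{\emptyset\ne I\subseteq\{1,2,3\}}(-1)^{|I|+1}\,\psi_{\bigcup_{i\in I}A_i}(s).$$
So $W$ is a linear readout of seven $\lambda$Fs.

Fix a nonempty $R$ and let $\xi=r(R)\ge1$. Averaging over the features,
$$\mathbb EZ(R)=\frac1\kappa\int_{u_0}^{u_1}(1-e^{-\xi/u})^3\,du.$$
With limits $0$ and $\infty$, the right side would equal $\xi$. Using $1-e^{-a}\le\min(1,a)$, we obtain
$$0\le\xi-\mathbb EZ(R)\le4u_0\xi+\frac{2\xi^3}{u_1^2}$$
and
$$\mathbb EZ(R)^2\le16\Lambda\int_0^\infty u\min(1,\xi/u)^3\,du=24\Lambda\xi^2.$$
Both bounds also hold for $R=\emptyset$.

A geometric variable on $\{1,2,\dots\}$ with mean $1+K$ has third moment at most $6(1+K)^3$. Applying Lemma A.2 at the first marked visit to a patch gives
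$$\mathbb E_R\,\xi^3\le6\omega^3(1+K)^3\Pr(R\ne\emptyset)\le6\omega^3(1+K)^3\,\mathbb E_R\,\xi.$$
Therefore $|\mathbb EW-V_P(s)|\le\varepsilon V_P(s)/2$. Minkowski's inequality gives $\mathbb EW^2\le24\Lambda V_P(s)^2$. Averaging $\lceil96\Lambda/(\varepsilon^2\delta)\rceil$ independent copies of $W$ and applying Chebyshev's inequality completes the proof. ∎

### B.5 Proof of Theorem 5.1

We first build a kernel under which every policy wastes some visits. We then hide actions that avoid this waste, without changing any backup of the given solution. Asymptotic notation refers to $\gamma\to1$.

**The Task.** Set
$$\beta=\gamma^3,\qquad m=\Big\lceil\frac1{1-\beta}\Big\rceil,\qquad b=\lfloor e^{m/1000}\rfloor,\qquad\mu=\sqrt{4m/b}.$$
Let $Q=\{\pm1\}^m$, with coordinatewise multiplication. Choose $c_1,\dots,c_b\in Q$ such that
$$\Big|\frac1b\sum_j\prod_{i\in I}c_{j,i}\Big|\le\mu\qquad\text{for every nonempty }I\subseteq[m].\tag{B.1}$$
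Such a choice exists: by Hoeffding's inequality, a random choice fails with probability at most $2^{m+1}e^{-2m}<1$.

The states are $s_0$, the *sites* $u\in Q$, and $k=2m$ unit patches $(i,\pm1)$, arranged in $m$ pairs. The *base kernel* is as follows.

- At $s_0$, the actions are $(\ell,y)\in[m^2]\times Q$. Each leads to a uniformly random site.
- At site $u$, action $j\in[b]$ *plays the pattern* $y=uc_j$. It leads to patch $(i,y_i)$, with $i$ uniform in $[m]$.
- Every patch returns to $s_0$.

A round consists of these three steps. Let $T$ be an independent number of rounds, with $\Pr(T>t)=\beta^t$, so that $\mathbb ET\le m$. The value of a policy $\sigma$ is $\gamma^2U(\sigma)$, where $U(\sigma)$ is its expected undiscounted reward in rounds $0,\dots,T-1$.

The pair indices are independent and uniform under every policy. A pair visited $n$ times yields at most $\sum_{j=1}^n\lambda^{\lceil j/2\rceil-1}$, and alternating between its two patches attains this. Let $U^\circ$ be the expected sum of these ideal yields.

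**Lemma B.2 (Waste).** *For $\gamma$ sufficiently close to one, every policy under the base kernel satisfies*
$$U(\sigma)\le U^\circ-0.051(1-\lambda)m.$$

*Proof.* A pair visited exactly twice, both times at the same patch, loses $1-\lambda$ against the ideal. We bound the expected number of such pairs from below.

In the unstopped process, define $z_t\in\{-1,0,1\}^m$ as follows. If pair $i$ was visited exactly once before round $t$, then $z_{t,i}$ is the sign of its unvisited patch. Otherwise $z_{t,i}=0$. We have $\mathbb E\|z_t\|_1=t(1-1/m)^{t-1}$.

Given the past and the played pattern $y_t$, round $t$ is a second visit to a pair at the same patch with probability
$$\frac{\|z_t\|_1-\langle y_t,z_t\rangle}{2m}.$$
The current site $u$ is uniform and independent of $z_t$. Given $z_t$, each $\langle uc_j,z_t\rangle$ is thus a sum of at most $m$ independent signs. The sub-Gaussian maximal inequality gives
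$$\mathbb E\langle y_t,z_t\rangle\le\mathbb E\max_j\langle uc_j,z_t\rangle\le\sqrt{2m\ln b}\le m/\sqrt{500}.$$
Given that round $t$ takes place, its pair is never visited again with probability $\nu=(1-\beta)/(1-\beta+\beta/m)$. Summing over $t$ with weights $\beta^t$, the expected number of wasteful pairs is at least
$$\frac\nu{2m}\Big[\frac\beta{(1-\beta+\beta/m)^2}-\frac{m^2}{\sqrt{500}}\Big]=\Big(\frac1{16}-\frac1{4\sqrt{500}}+o(1)\Big)m.$$
Here we used $m(1-\beta)\to1$. The limiting constant exceeds $0.0513$. ∎

Pattern $y$ can be played exactly at the sites in $S_y=\{yc_j:j\in[b]\}$.

**Lemma B.3 (Steering).** *For every $\psi:Q\to\mathbb R^d$, there are distributions $(q_y)_{y\in Q}$ on $Q$, each giving $\psi$ the same mean as the uniform distribution, such that*
$$\bar\eta:=\mathbb E_y\big[1-q_y(S_y)\big]\le2\big(\mu(d+1)\big)^{2/3}.$$

*Proof.* All expectations and inner products use the uniform measure on $Q$. Let $\mathcal F$ be the span of $1,\psi_1,\dots,\psi_d$, of dimension $D\le d+1$.

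Choose $q_y$ to maximize $q_y(S_y)=1-\eta_y$ subject to the mean constraints. By linear programming duality, there is $f_y\in\mathcal F$ with
$$f_y\ge\mathbb 1_{S_y},\qquad\mathbb Ef_y=1-\eta_y\le1.$$

Auerbach's lemma provides a basis $e_1,\dots,e_D$ of $\mathcal F$ with $\mathbb E|e_i|=1$, in which every coefficient of any $f\in\mathcal F$ has magnitude at most $\mathbb E|f|$. Put $w=\sum_i|e_i|$. Then $0\le f_y\le w$ and $\mathbb Ew=D$.

For $\theta>0$, Markov's inequality shows that $Q'=\{w\le D/\theta\}$ has measure at least $1-\theta$. The functions $g_y=f_y\mathbb 1_{Q'}$ lie in a common space of dimension at most $D$, and $\mathbb Eg_y^2\le D/\theta$.

Define the operator
$$(Af)(y)=\frac1b\sum_jf(yc_j)-\mathbb Ef.$$
The characters of $Q$ diagonalize $A$, so (B.1) bounds its $L^2$ operator norm by $\mu$. Expand $g_y=\sum_ia_i(y)h_i$ in an orthonormal basis of the common space. By Cauchy–Schwarz,
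$$\mathbb E_y(Ag_y)(y)=\sum_i\langle a_i,Ah_i\rangle\le\mu\sum_i\|a_i\|_2\le\mu\sqrt{D\,\mathbb E_y\|g_y\|_2^2}\le\frac{\mu D}{\sqrt\theta}.$$

On the other hand, $g_y(yc_j)\ge\mathbb 1_{Q'}(yc_j)$ and $\mathbb Eg_y\le1-\eta_y$. Hence
$$\mathbb E_y(Ag_y)(y)\ge(1-\theta)-(1-\bar\eta)=\bar\eta-\theta.$$
Taking $\theta=(\mu D)^{2/3}$ proves the lemma. ∎

*Proof of Theorem 5.1.* Since $m\ge H/3$, we have $d\le e^{m/2500}$. Take a solution $\psi$ for the base kernel, and let $\sigma$ be its output policy. Apply Lemma B.3 to the restriction of $\psi$ to the sites. As $\mu(d+1)=O(\sqrt m\,e^{-m/10000})$, we get $m\bar\eta=o(1)$.

Under the base kernel, $\sigma$ takes at most $m$ actions at $s_0$ in expectation before stopping. So some block $\{\ell\}\times Q$ is used with probability at most $1/m$. Define a new kernel in which action $(\ell,y)$ of this block leads to $q_y$, and all other transitions are unchanged. Every backup of $\psi$ is preserved. Thus $\psi$ is still a solution, and its output is still $\sigma$.

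Write $U'$ for expected reward under the new kernel. Couple the two runs of $\sigma$ until it first uses block $\ell$. The expected reward from that round onward is at most $m$, so
$$U'(\sigma)\le U(\sigma)+1\le U^\circ-0.051(1-\lambda)m+1.$$

Now consider a policy that knows $\ell$. It draws $y_0$ uniformly from $Q$. In round $t$ it takes action $(\ell,y_t)$ and plays $y_t$ if possible, acting arbitrarily otherwise. It obtains $y_{t+1}$ by flipping the coordinate of the pair just visited.

Each $y_t$ is uniform, so the desired pattern is unavailable with probability $\bar\eta$ in each round. If it is always available, visits alternate within every pair and earn the ideal yield. Each failure moves at most one visit to the other patch of its pair, which changes the total reward by at most one. The optimal expected reward $U'_*$ therefore satisfies
$$U^\circ-m\bar\eta\le U'_*\le m.$$

For $\gamma$ sufficiently close to one, it follows that
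$$U'_*-U'(\sigma)\ge0.051(1-\lambda)m-1-o(1)\ge\frac{1-\lambda}{20}\,U'_*.\qquad∎$$

## C Additional Related Work

The closest earlier result is Lemma 3.1 of [1], which concerns the value function alone and corresponds to width one. Its argument perturbs the matrix $\Phi$ without exhibiting dynamics that realize the perturbation. Our proofs perturb the dynamics and do not rely on that lemma.

Grimm et al. [4] bound the dimension of a class of value-equivalent models, whereas we bound how much diminishing values can vary within such a class. Work on Bellman closedness [6, 7] asks which statistics of an ordinary scalar return admit a finite recursion. Work on submodular MDPs [8, 9] studies the running time and policy memory needed for control, which are different resources from width.

Several of our tools come from sketching and pseudorandomness.

- The colouring in (4.1) is one row of a count-min sketch [10], applied to the successor representation.
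- Theorem 4.3 adapts ideas from distinct counting [11] and from Cohen's estimators for reachable sets and concave frequency statistics [12, 13]. Random indicator features also appear in proto-value networks [14].
- Theorem 4.2 uses expanders [5] and a covering argument in the style of sparse-recovery lower bounds [15].
- Lemma B.3 combines small-bias sets [16] with the duality between moment matching and sandwiching functions used by Bazzi [17].
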